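# MATCHING THE EXPECTED UTILITY OF CLAIRVOYANT WIRELESS NETWORKS FROM THE FIRST SLOT WITH LARGER BUFFERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that an unknown fading distribution can be paid for with buffer space instead of expected utility. The setting is ergodic network optimization with $d$ queues, a concave Lipschitz utility, a possibly non-convex physical layer, and i.i.d. or exchangeable channels. The benchmark is a clairvoyant controller that sees all channels in advance and is assumed able to keep its queues within given buffers. We construct a causal algorithm that does not know the distribution. In every slot $t$, the utility of its expected operating point is at most $\delta/t^2$ below the expected clairvoyant optimum for horizon $t$. With probability $1-\delta$, its queues exceed the benchmark's buffers by at most a factor of order $\sqrt d$ times a logarithm. Examples with synthetic physical layers show that this factor is optimal up to logarithms.

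## 1. INTRODUCTION

A wireless network has to operate while it is still learning the distribution of its fading channels. The stochastic learning algorithm (SLA) of [1, 2] shows that this is possible in the limit. Dual stochastic subgradient descent with step size $\epsilon$ yields time averages that are feasible and within $O(\epsilon)$ of optimal, even for non-convex physical layers and continuous fading. A limit, however, does not reveal how much is lost on the way. Moreover, the multipliers of SLA are queue lengths multiplied by $\epsilon$, so that accuracy is bought with backlogs of order $1/\epsilon$ [3]. The purpose of this paper is to determine what learning costs when both time and buffers are finite.

Tradeoffs between utility and backlog have been studied mostly in steady state. Square root and logarithmic laws are known for single links and downlinks [4, 5]. For general networks with finitely many states and a unique optimal multiplier, a gap $O(\epsilon)$ is attained with backlog $O(\log^2(1/\epsilon))$ or $O(\epsilon^{-1/2}\log^2(1/\epsilon))$, depending on the shape of the dual function and allowing some packet drops [6]; see [7] for finite buffers. In the polyhedral case, estimating the multiplier from past channels shortens the transient to about $\epsilon^{-2/3}$ slots [8]. Controllers with a fixed lookahead can be approached with a gap inversely proportional to the backlog [9], and knowledge of the future can reduce the delay of a single queue by an unbounded factor [10]. In online allocation, where only final totals are constrained, regret over $T$ slots is $O(\sqrt T)$ in general [11] and nearly logarithmic under regularity conditions [12].

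We follow the resource augmentation approach of [13]. The learner is compared with a clairvoyant controller, which is at least as good as any policy that uses the same buffers, and is given larger buffers in return. A single algorithm then competes with the best tradeoff of each individual network, and no assumption on the dual function is needed.

Two known ideas are used. The first is to optimize over all samples seen so far and execute the decision assigned to the latest one [14]. This preserves expected values, but does not prevent backlogs of order $\sqrt t$. The second is the self-balancing walk of [15], which keeps a signed sum of vectors small with probabilities that are affine in the current sum. There are two obstacles to combining them. Queues have to be steered without giving up utility, and the decisions of a clairvoyant controller do not visibly leave any freedom to do so. Furthermore, the policy is recomputed in every slot from the very data that produced the current backlog.

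The paper begins with the network model and the clairvoyant benchmark (Section 2). The algorithm and the main result, Theorem 1, come next (Section 3). For exchangeable channels and a feasible benchmark we prove that: (i) With high probability, backlogs stay within $O(\sqrt d)$ times a logarithm of the benchmark's buffers. (ii) In every slot, starting with the first, the expected operating point has clairvoyant utility up to an error whose sum over all time is arbitrarily small. The factor $\sqrt d$ is obtained with convex programs of size exponential in $d$, and programs of polynomial size give the factor $d$. The two obstacles are overcome in Lemmas 1 and 2 (Section 4). We finish with lower bounds for synthetic physical layers (Section 5). Up to logarithms, ignorance of the future forces a factor $\sqrt d$, and ignorance of the distribution alone forces a factor $d^{1/4}$.

## 2. WIRELESS NETWORKS WITH FINITE BUFFERS

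Let $\mathbf h$ collect the fading channels and $\mathbf p$ the power allocations. Let $\mathbf x$ collect admission rates, routes, link capacities and average powers. As explained in [1], the design of a multihop network takes the form

$$
\max\ f_0(\mathbf x)\quad\text{s.t.}\quad \mathbf x\le \mathbb E[\mathbf f_1(\mathbf p(\mathbf h);\mathbf h)],\quad \mathbf f_2(\mathbf x)\ge \mathbf 0,\quad \mathbf x\in\mathcal X,\quad \mathbf p(\mathbf h)\in\mathcal P(\mathbf h). \tag{1}
$$

The function $\mathbf f_1$ describes the physical layer and need not be concave or continuous. All functions and sets in (1) are known, but the distribution of $\mathbf h$ is not.

In slot $t$ the controller observes $\mathbf h(t)$ and chooses $\mathbf x(t)\in\mathcal X$ and $\mathbf p(t)\in\mathcal P(\mathbf h(t))$. This produces the constraint excess $\mathbf c(t):=\mathbf c(\mathbf x(t),\mathbf p(t);\mathbf h(t))$, where

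$$
\mathbf c(\mathbf x,\mathbf p;\mathbf h):=\begin{bmatrix}\mathbf x-\mathbf f_1(\mathbf p;\mathbf h)\\ -\mathbf f_2(\mathbf x)\end{bmatrix}. \tag{2}
$$

Any $d\ge1$ of the constraints are designated as *queues* and numbered $i=1,\dots,d$. Flow conservation and link capacity constraints are the natural examples. Starting from $Q_i(0)=0$, the backlog of queue $i$ is

$$
Q_i(t):=[Q_i(t-1)+c_i(t)]^+=\max_{0\le s\le t}\ \sum_{l=s+1}^{t}c_i(l). \tag{3}
$$

The remaining constraints, if any, are *budgets*, for which only averages matter. Average power constraints can be treated in either way.

We make the following assumptions. The bounds equal to 1 are a choice of units.

**(A1)** The set $\mathcal X$ is convex and compact, with $\|\mathbf x\|_\infty\le1$ on $\mathcal X$. The utility $f_0$ is concave and 1-Lipschitz for $\|\cdot\|_\infty$.

**(A2)** The sets $\mathcal P(\mathbf h)$ are compact, and $\mathbf f_1(\cdot\,;\mathbf h)$ and $\mathbf f_2$ are upper semicontinuous. The budget components of $\mathbf c$ lie in $[-1,1]$.

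**(A3)** The sequence $\mathbf h(1),\mathbf h(2),\dots$ is exchangeable.

Assumption (A3) covers i.i.d. fading with any distribution and any dependence between links. It also covers an arbitrary finite list of channels presented in uniformly random order, in which case our claims hold up to the length of the list. All data are taken to be Borel, and all selections are made measurably. The symbol $\|\cdot\|$ denotes the Euclidean norm.

### 2.1. Clairvoyant operating point

Fix positive buffer sizes $\mathbf B=(B_1,\dots,B_d)$. A clairvoyant controller with horizon $t$ is given $\mathbf h(1),\dots,\mathbf h(t)$ in advance. It chooses all its actions so as to solve

$$
\begin{aligned}
\max\quad & f_0\Big(\frac1t\sum_{s=1}^t\mathbf x(s)\Big)\\
\text{s.t.}\quad & Q_i(s)\le B_i\quad\text{for all queues } i \text{ and all } s\le t,\\
&\sum_{s=1}^t c_i(s)\le0\quad\text{for all budgets } i .
\end{aligned}\tag{4}
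$$

**(A4)** For each $t$, problem (4) is feasible with probability 1.

This holds, for instance, if the network can always idle by admitting and sending nothing. Let $P_t(\mathbf B)$ be the expected optimal value of (4). Any policy that satisfies the constraints in (4) has expected utility at most $P_t(\mathbf B)$, whatever it knows about the channels. Our goal is to reach $P_t(\mathbf B)$ causally, for all $t$ at once, without knowing the distribution.

## 3. STOCHASTIC STEERING ALGORITHM

It is convenient to describe an action by its effects. Let $\mathcal A(\mathbf h)$ be the set of vectors $\mathbf a=(\mathbf x,\mathbf b,\mathbf z)$ with entries in $[-1,1]$ such that $\mathbf x\in\mathcal X$ and, for some $\mathbf p\in\mathcal P(\mathbf h)$,

$$
c_i(\mathbf x,\mathbf p;\mathbf h)\le b_i\ \text{ for budgets } i,\qquad c_i(\mathbf x,\mathbf p;\mathbf h)\le B_iz_i\ \text{ for queues } i. \tag{5}
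$$

This set is compact by (A1) and (A2). To *execute* $\mathbf a$ is to use such a pair $(\mathbf x,\mathbf p)$. Write $\mathbf y:=(\mathbf x,\mathbf b)$ and let $m$ be the dimension of $\mathbf y$.

Fix a finite set of *signals* $\Xi\subset\mathbb R^d$ whose convex hull contains $[-1,1]^d$, and let $r:=\max_{\boldsymbol\sigma\in\Xi}\|\boldsymbol\sigma\|\ge\sqrt d$. With $\mathbf e_i$ denoting the canonical vectors, the two choices of interest are

$$
\Xi=\{-1,1\}^d\ \text{ with } r=\sqrt d,\qquad\quad \Xi=\{\pm d\,\mathbf e_1,\dots,\pm d\,\mathbf e_d\}\ \text{ with } r=d. \tag{6}
$$

Each slot consists of three steps.

**Planning.** To every sample $j\le t$ assign a probability distribution $q_{j\boldsymbol\sigma}$ on $\Xi$ and points $\mathbf a_{j\boldsymbol\sigma}\in\operatorname{conv}\mathcal A(\mathbf h(j))$. Let $\hat{\mathbb E}$ denote expectation when $j$ is uniform on $\{1,\dots,t\}$, the signal has probabilities $q_{j\boldsymbol\sigma}$, and $\mathbf a=\mathbf a_{j\boldsymbol\sigma}$. Solve

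$$
\begin{aligned}
\max\quad& f_0(\hat{\mathbb E}\mathbf x)\\
\text{s.t.}\quad&\hat{\mathbb E}\mathbf b\le\mathbf 0,\qquad \hat{\mathbb E}\mathbf z\le\frac1t\mathbf 1,\qquad \sum_{\boldsymbol\sigma}q_{j\boldsymbol\sigma}\boldsymbol\sigma=\mathbf 0\ \text{ for all } j,\\
&\hat{\mathbb E}[\mathbf z\mathbf z^T]\preceq 37\,\hat{\mathbb E}[\mathbf z\boldsymbol\sigma^T+\boldsymbol\sigma\mathbf z^T]+\frac{65d}{t}\mathbf I .
\end{aligned}\tag{7}
$$

The problem is convex in the variables $q_{j\boldsymbol\sigma}$ and $q_{j\boldsymbol\sigma}\mathbf a_{j\boldsymbol\sigma}$, because $\hat{\mathbb E}[\mathbf z\mathbf z^T]$ is an average of perspectives of a matrix convex function. We select a solution that depends only on the *unordered* collection $S_t$ of the first $t$ channels. Equal samples are assigned equal variables, which convexity permits. Let $\bar{\mathbf y}_t=(\bar{\mathbf x}_t,\bar{\mathbf b}_t)$ and $\bar{\mathbf z}_t$ be the resulting means.

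**Rounding.** Represent each $\mathbf a_{j\boldsymbol\sigma}$ as the mean of a finitely supported distribution on $\mathcal A(\mathbf h(j))$. For given $j$, consider drawing $\boldsymbol\sigma$ according to $q_{j\boldsymbol\sigma}$ and then $\mathbf a=(\mathbf y,\mathbf z)$ from this distribution. With $R:=40r$ define

$$
\mathbf w:=\frac{\mathbf z-\bar{\mathbf z}_t}{R},\qquad \boldsymbol\xi:=\frac{37\boldsymbol\sigma+(\mathbf z-\mathbf z_{j\boldsymbol\sigma})/2}{R}. \tag{8}
$$

By Carathéodory's theorem, the distribution of $(\mathbf a,\boldsymbol\xi)$ can be replaced by one that uses at most $K:=(m+2d+1)^2$ of its atoms and has the same first and second moments. We make this replacement, with all choices depending only on $S_t$ and $\mathbf h(j)$. Let $\pi_t$ be the distribution obtained for the current sample $j=t$, and write $\langle\cdot\rangle_t$ for expectation under $\pi_t$.

**Steering.** Given $\delta\in(0,1)$, let $T_0:=\lceil4(m+d)/\delta\rceil$ and $T_{k+1}:=T_k^2$ for $k\geq0$, and put $T_{-1}:=0$. Epoch $k$ consists of the slots $T_{k-1}<t\le T_k$ and uses the parameter $\kappa=\kappa_k:=2560\ln T_k$. The algorithm keeps a vector $\mathbf W\in\mathbb R^d$ that is reset to zero when an epoch starts. It draws an atom $(\mathbf a,\boldsymbol\xi)$ with probability

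$$
\pi_t(\mathbf a,\boldsymbol\xi)\Big[1-\frac{\boldsymbol\xi^T\mathbf W(t-1)}{\kappa}\Big], \tag{9}
$$

executes $\mathbf a(t):=\mathbf a$, and uses the corresponding $\mathbf w(t)$ from (8) to update

$$
\mathbf W(t)=\mathbf W(t-1)+\mathbf w(t). \tag{10}
$$

There is one exception. If $|\boldsymbol\xi^T\mathbf W(t-1)|>\kappa$ for some atom of $\pi_t$, an *alarm* is raised, and the bracket in (9) is replaced by 1 from that slot to the end of the epoch. The bracket therefore always lies in $[0,2]$. The probabilities add up to 1 because $\langle\boldsymbol\xi\rangle_t=\mathbf 0$.

To interpret the matrix inequality in (7), consider a causal policy in steady state with normalized backlog $\mathbf q$ and increment $\mathbf z$. Since $\mathbf q$ and $\mathbf q+\mathbf z$ have the same moments, $\mathbb E[\mathbf z\mathbf z^T]=\mathbb E[\mathbf z\boldsymbol\sigma^T+\boldsymbol\sigma\mathbf z^T]$ with $\boldsymbol\sigma=\mathbb E\mathbf q-\mathbf q$. In words, feedback must offset noise in every direction. Identities of this kind are a classical source of performance bounds for queueing networks [16]. We will see that a relaxed version is necessary even for clairvoyant control, and sufficient even for a learner.

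**Theorem 1** *Assume (A1)–(A4) and let the actions be generated by (7)–(10). Then (7) is almost surely feasible in every slot, and the following hold.*

(i) **Backlogs.** *With probability at least $1-\delta$, simultaneously for all queues $i$ and all $t\ge1$,*

$$
Q_i(t)\le 10^6\,r\,B_i\,\ln(T_0t). \tag{11}
$$

*Moreover, $Q_i(t)=O(\log t)$ with probability 1, so that $\limsup_t\frac1t\sum_{s\le t}c_i(s)\le0$ almost surely for every queue.*

(ii) **Clairvoyant utility in every slot.** *For all $t\ge1$,*

$$
f_0\big(\mathbb E[\mathbf x(t)]\big)\ge P_t(\mathbf B)-\frac{\delta}{t^2},\qquad\quad \mathbb E[c_i(t)]\le\frac\delta{t^2}\ \text{ for all budgets } i. \tag{12}
$$

No constant in the theorem depends on the fading distribution or on the physical layer, and strict feasibility is not required. We have not tried to optimize the numerical constants. For linear utilities, such as the sum rate used in [1], the guarantee takes the following form.

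**Corollary 1** *Assume (A1)–(A4), that $f_0$ is affine, and that all constraints are queues. Run the algorithm with $2\mathbf B$ in place of $\mathbf B$. Then $\mathbb E[f_0(\mathbf x(t))]\ge P_T(\mathbf B)-\delta/t^2$ whenever $t\le T$. Consequently, for every $T$,*

$$
\mathbb E\Big[\sum_{t=1}^Tf_0(\mathbf x(t))\Big]\ge T\,P_T(\mathbf B)-2\delta. \tag{13}
$$

*Proof.* Arrange the slots $1,\dots,T$ on a circle and restrict the solution of (4) to a uniformly random arc of $t$ slots. By (A3), the channels on the arc are distributed as $\mathbf h(1),\dots,\mathbf h(t)$. Every subarc is the union of at most two ordinary intervals, so by (3) the restricted actions have backlogs at most $2\mathbf B$. Their expected utility is $P_T(\mathbf B)$ because $f_0$ is affine. Hence $P_t(2\mathbf B)\ge P_T(\mathbf B)$, and the claims follow from (12). ∎

Thus the *total* expected utility lost to the clairvoyant controller is at most $2\delta$, however long the network runs. Reducing $\delta$ affects the backlogs only through $\ln(1/\delta)$.

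## 4. PROPERTIES OF THE STEERING ALGORITHM

We first show that the value of (7) dominates the clairvoyant value averaged over orderings. We then show that (9) keeps $\mathbf W$ small while leaving expected values almost unchanged.

### 4.1. Clairvoyant schedules can be steered

**Lemma 1** *Let $J_1,\dots,J_n$ be a uniformly random ordering of $\{1,\dots,n\}$. Let $\mathbf q_0,\dots,\mathbf q_n\in[0,1]^d$ be arbitrary functions of the whole ordering, and put $\mathbf z_s:=\mathbf q_s-\mathbf q_{s-1}$. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of the ordering, and write $\mathbf z:=\mathbf z_\tau$ and $J:=J_\tau$. There is a random vector $\boldsymbol\zeta\in[-1,1]^d$ such that*

$$
\mathbb E[\boldsymbol\zeta\mid J]=\mathbf 0,\qquad \mathbb E[\mathbf z\mathbf z^T]\preceq37\,\mathbb E[\mathbf z\boldsymbol\zeta^T+\boldsymbol\zeta\mathbf z^T]+\frac{65d}n\mathbf I. \tag{14}
$$

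*Proof.* The backlog cannot serve as a signal, because it anticipates the current sample. We use instead its estimates from the past and from the future,

$$
\mathbf Y_s:=\mathbb E[\mathbf q_s\mid J_1,\dots,J_s],\qquad \mathbf Z_s:=\mathbb E[\mathbf q_s\mid J_{s+1},\dots,J_n].
$$

Define

$$
\mathbf D_s:=\mathbf Z_s-\mathbf Y_{s-1},\qquad \boldsymbol\gamma_s:=\mathbb E[\mathbf D_s\mid J_s],\qquad \boldsymbol\mu_s:=\mathbb E[\mathbf z_s\mid J_s].
$$

Let $I$ be the set of integers $s$ with $n/4\le s\le 3n/4+1$. It is an interval of $\{1,\dots,n\}$ with $|I|\ge n/2$. Set

$$
\boldsymbol\eta:=\mathbf z-\mathbb E[\mathbf z\mid J],\qquad \boldsymbol\psi:=\mathbb I(\tau\in I)(\mathbf D_\tau-\boldsymbol\gamma_\tau),\qquad \boldsymbol\zeta:=\frac{5\boldsymbol\eta+32\boldsymbol\psi}{74}.
$$

Both $\boldsymbol\eta$ and $\boldsymbol\psi$ have entries in $[-2,2]$ and zero mean given $J$. Only the matrix inequality remains to be proved. Fix a unit vector, and let light symbols denote inner products of the corresponding bold vectors with it. The variables $Y_s$ and $Z_s$ range over an interval that contains 0 and has length at most $\sqrt d$. Their second moments are thus at most $d$, and their variances at most $d/4$.

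*Step 1: $\gamma_s$ has small variance.* Let $F$ be a centered function of $J_1,\dots,J_{s-1}$, and let $\phi(j):=\mathbb E[F\mid J_s=j]$. By symmetry, $\mathbb E[F\phi(J_l)]=\mathbb E\phi^2$ for every $l\ge s$. The $n-s+1$ variables $\phi(J_l)$, $l\geq s$, are centered and have nonpositive correlations. Averaging over $l$ and using the Cauchy–Schwarz inequality gives

$$
(\mathbb E\phi^2)^2\le\mathbb EF^2\cdot\frac{\mathbb E\phi^2}{n-s+1}.
$$

For $s\in I$ it follows that $\operatorname{Var}\mathbb E[Y_{s-1}\mid J_s]\le d/n$. Reversing time gives the same bound for $Z_s$. Therefore

$$
\operatorname{Var}\gamma_s\le4d/n\qquad\text{for } s\in I. \tag{15}
$$

*Step 2: $D_s$ is correlated with $z_s$.* Write $\Delta Y_s:=Y_s-Y_{s-1}$ and $\Delta Z_s:=Z_s-Z_{s-1}$. By the tower property, $\mathbb E[Y_{s-1}z_s]=\mathbb E[Y_{s-1}\Delta Y_s]$ and $\mathbb E[Z_sz_s]=\mathbb E[Z_s\Delta Z_s]$. With $\Phi_s:=\mathbb EZ_s^2-\mathbb EY_s^2\in[-d,d]$, completing squares yields

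$$
2\,\mathbb E[D_sz_s]=\mathbb E(\Delta Y_s)^2+\mathbb E(\Delta Z_s)^2+\Phi_s-\Phi_{s-1}. \tag{16}
$$

The definitions of $Y_s$ and $Z_{s-1}$ both condition on $J_s$, so $\mathbb E[Y_s-Z_{s-1}\mid J_s]=\mu_s$. Hence $\mathbb E[\Delta Y_s+\Delta Z_s\mid J_s]=\mu_s+\gamma_s$. By Jensen's inequality, the two squares in (16) add up to at least $\frac12\mathbb E(\mu_s+\gamma_s)^2$. Subtracting $2\mathbb E[\gamma_sz_s]=2\mathbb E[\gamma_s\mu_s]$ we find

$$
2\,\mathbb E[(D_s-\gamma_s)z_s]\ge\tfrac12\mathbb E(\mu_s-\gamma_s)^2+\Phi_s-\Phi_{s-1}.
$$

Also, $\mathbb E(\mu_s-\gamma_s)^2\ge\frac12\operatorname{Var}\mu_s-\operatorname{Var}\gamma_s$. Sum over the interval $I$, use (15), and divide by $n$ to obtain

$$
2\,\mathbb E[\psi z]\ge\frac1{4n}\sum_{s\in I}\operatorname{Var}\mu_s-\frac{4d}n. \tag{17}
$$

*Step 3: conclusion.* Regard each $\mu_s$ as a function of a uniformly distributed label. Let $\mu_I$ be the average of these functions over $s\in I$, and $\mu$ their average over all $s$. Since $J$ is independent of $\tau$, we have $\mu(J)=\mathbb E[z\mid J]$. Convexity of the variance and (17) give

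$$
\operatorname{Var}\mu_I\le16\,\mathbb E[\psi z]+32d/n.
$$

Furthermore, $\mu_I(j)-\mu(j)=\mathbb E[\eta\mid J=j,\ \tau\in I]$, which implies $\mathbb E(\mu_I-\mu)^2\le2\mathbb E\eta^2$. Thus $\operatorname{Var}\mu\le2\operatorname{Var}\mu_I+4\mathbb E\eta^2$. Finally, $\mathbb E\eta^2=\mathbb E[\eta z]$, and $|\mathbb Ez|\le\sqrt d/n$ because the increments telescope. Altogether,

$$
\mathbb Ez^2=\mathbb E\eta^2+\operatorname{Var}\mu+(\mathbb Ez)^2\le5\,\mathbb E[\eta z]+32\,\mathbb E[\psi z]+\frac{65d}n=74\,\mathbb E[\zeta z]+\frac{65d}n .
$$

The vector $\boldsymbol\zeta$ does not depend on the chosen unit vector, so (14) follows. ∎

**Proposition 1** *Problem (7) is almost surely feasible, and $\mathbb E[f_0(\bar{\mathbf x}_t)]\ge P_t(\mathbf B)$.*

*Proof.* Fix $S_t$ and label its elements. By (A3) and (A4), almost surely (4) is feasible for all $t!$ orderings. Choose an optimal solution for each ordering. Let $\mathbf q_s$ have entries $Q_i(s)/B_i$, and let $\mathbf a_s$ consist of $\mathbf x(s)$, the budget components of $\mathbf c(s)$, and $\mathbf z_s=\mathbf q_s-\mathbf q_{s-1}$. Since $Q_i(s)-Q_i(s-1)\ge c_i(s)$, the point $\mathbf a_s$ belongs to the set $\mathcal A$ of the channel in position $s$.

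Apply Lemma 1 with $n=t$. Given the ordering and $\tau$, draw $\boldsymbol\sigma\in\Xi$ with mean $\boldsymbol\zeta$. Define

$$
q_{j\boldsymbol\sigma}:=\Pr(\boldsymbol\sigma\mid J=j),\qquad \mathbf a_{j\boldsymbol\sigma}:=\mathbb E[\mathbf a_\tau\mid J=j,\boldsymbol\sigma],
$$

with any admissible point when $q_{j\boldsymbol\sigma}=0$. The signals have zero mean for each $j$. Conditioning preserves $\mathbb E[\mathbf z\boldsymbol\sigma^T]=\mathbb E[\mathbf z\boldsymbol\zeta^T]$ and does not increase $\mathbb E[\mathbf z\mathbf z^T]$, so (14) gives the matrix inequality in (7). Also, $\hat{\mathbb E}\mathbf b\le\mathbf 0$ by (4), and $\hat{\mathbb E}\mathbf z=\mathbb E\mathbf q_t/t\le\mathbf 1/t$.

By concavity, $f_0(\hat{\mathbb E}\mathbf x)$ is at least the optimal value of (4) averaged over orderings. The expectation of this average is $P_t(\mathbf B)$ by (A3). ∎

### 4.2. Steering while learning

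Let $\mathcal G_t$ be the $\sigma$-field generated by $S_t$ and $\mathbf h(t+1),\mathbf h(t+2),\dots$ These $\sigma$-fields *decrease* with $t$, and $\pi_t$ is $\mathcal G_{t-1}$-measurable. By (A3), given $\mathcal G_t$ the channel $\mathbf h(t)$ is uniform on $S_t$. Conditioning on $\mathcal G_t$ thus averages over the index $j$ in (7). This gives

$$
\mathbb E[\langle\mathbf y\rangle_t\mid\mathcal G_t]=\bar{\mathbf y}_t,\qquad \mathbb E[\langle\mathbf w\rangle_t\mid\mathcal G_t]=\mathbf 0, \tag{18}
$$

$$
\mathbb E\big[\langle\mathbf w\mathbf w^T-\mathbf w\boldsymbol\xi^T-\boldsymbol\xi\mathbf w^T\rangle_t\mid\mathcal G_t\big]\preceq\frac{65d}{R^2t}\mathbf I\preceq\frac1t\mathbf I. \tag{19}
$$

To verify (19), note that rounding adds the covariance of $\mathbf z-\mathbf z_{j\boldsymbol\sigma}$ to the second moment of $\mathbf z$. The term $(\mathbf z-\mathbf z_{j\boldsymbol\sigma})/2$ in (8) adds the same matrix to the sum of the cross moments. Subtracting $\bar{\mathbf z}_t$ can only reduce the averaged second moment, and leaves the cross moments unchanged since $\langle\boldsymbol\xi\rangle_t=\mathbf 0$. Note also that $\|\mathbf w\|\le1$ and $\|\boldsymbol\xi\|\le1$ on every atom.

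Relations (18) and (19) need not hold conditionally on the past, so the usual drift argument is not available. We instead move a test vector backward in time. Fix an epoch $T'<t\le T$ and put $L:=10\ln T$, so that $\kappa=256L$. Let $\mathbf W(T')=\mathbf 0$ denote the value after the reset. Let $E_t$ be the event that the epoch has no alarm up to and including slot $t$.

**Lemma 2** *Let $T'\le t\le T$, and let $\mathbf v$ be $\mathcal G_t$-measurable with $\|\mathbf v\|\le1$. There is a random variable $N$ with $\mathbb EN=0$ and $|N|\le6T$ such that, outside an event of probability at most $4e^{-L}$,*

$$
|N|\le\kappa\qquad\text{and}\qquad \mathbb I(E_t)\,\mathbf v^T\mathbf W(t)=\mathbb I(E_t)\,N. \tag{20}
$$

*Proof.* *Step 1: representation.* Let $\mathbf n_s$ be $\mathbf w(s)$ minus its conditional mean given all channels and all earlier draws. On $E_t$, equations (9) and (10) give, for $T'<s\le t$,

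$$
\mathbf W(s)=\Big(\mathbf I-\frac{\langle\mathbf w\boldsymbol\xi^T\rangle_s}\kappa\Big)\mathbf W(s-1)+\langle\mathbf w\rangle_s+\mathbf n_s. \tag{21}
$$

Starting from $\mathbf u_t:=\mathbf v$, define for decreasing $s$

$$
\mathbf g_s:=\langle(\mathbf u_s^T\mathbf w)\boldsymbol\xi\rangle_s,\qquad \mathbf u_{s-1}:=\mathbf u_s-\mathbf g_s/\kappa,\qquad \alpha_s:=\langle(\mathbf u_s^T\mathbf w)^2\rangle_s^{1/2}.
$$

Let $\chi_s$ be the indicator that $\|\mathbf u_l\|\le2$ for all $s\le l\le t$. Both $\mathbf u_s$ and $\chi_s$ are $\mathcal G_s$-measurable. In particular, they depend only on the channels. Set

$$
N:=\sum_{s=T'+1}^t\chi_s\,\mathbf u_s^T\big(\langle\mathbf w\rangle_s+\mathbf n_s\big).
$$

Each term is bounded by 6 in absolute value, and has zero mean by (18) and the definition of $\mathbf n_s$. Multiplying (21) by $\mathbf u_s^T$ yields

$$
\mathbf u_s^T\mathbf W(s)=\mathbf u_{s-1}^T\mathbf W(s-1)+\mathbf u_s^T(\langle\mathbf w\rangle_s+\mathbf n_s).
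$$

Hence the equality in (20) holds whenever all $\chi_s$ equal 1.

*Step 2: randomness of the channels.* When $\chi_s=1$ we have

$$
\alpha_s\le2,\qquad \|\mathbf g_s\|\le\alpha_s,\qquad |\mathbf u_s^T\mathbf g_s|\le2\alpha_s,\qquad |\mathbf u_s^T\langle\mathbf w\rangle_s|\le\alpha_s.
$$

For either sign define

$$
\begin{aligned}
H_s^\pm&:=\chi_s\Big[\kappa\|\mathbf u_{s-1}\|^2-\kappa\|\mathbf u_s\|^2+\frac{\alpha_s^2}4\pm4\mathbf u_s^T\langle\mathbf w\rangle_s\Big]\\
&=\chi_s\Big[-2\mathbf u_s^T\mathbf g_s+\frac{\|\mathbf g_s\|^2}\kappa+\frac{\alpha_s^2}4\pm4\mathbf u_s^T\langle\mathbf w\rangle_s\Big].
\end{aligned}
$$

Since $\kappa\ge4$, the two middle terms in the last bracket add up to at most $\alpha_s^2/2$. Thus $|H_s^\pm|\le9\chi_s\alpha_s\le18$, and (18) and (19) imply

$$
\mathbb E[H_s^\pm\mid\mathcal G_s]\le-\tfrac12\chi_s\,\mathbb E[\alpha_s^2\mid\mathcal G_s]+4/s.
$$

Take $\theta=1/162$, so that $81\theta^2=\theta/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E[\exp(\theta H_s^\pm)\mid\mathcal G_s]\le\exp(4\theta/s)$. Consequently, $\exp\big(\theta\sum_{l=s}^t(H_l^\pm-4/l)\big)$ is a nonnegative supermartingale as $s$ decreases. By the maximal inequality, outside an event of probability at most $2e^{-L}$ determined by the channels,

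$$
\sum_{l=s}^tH_l^\pm\le162L+4(1+\ln T)\le\kappa\qquad\text{for all } s \text{ and both signs}. \tag{22}
$$

Suppose (22) holds and $\chi_s=1$. The norms in the sum telescope, and we get

$$
\kappa\|\mathbf u_{s-1}\|^2+\frac14\sum_{l=s}^t\alpha_l^2+4\Big|\sum_{l=s}^t\mathbf u_l^T\langle\mathbf w\rangle_l\Big|\le2\kappa .
$$

In particular, $\chi_{s-1}=1$. Since $\chi_t=1$, induction shows that all $\chi_s$ equal 1 and that

$$
\sum_{s=T'+1}^t\alpha_s^2\le8\kappa,\qquad \Big|\sum_{s=T'+1}^t\mathbf u_s^T\langle\mathbf w\rangle_s\Big|\le\frac\kappa2. \tag{23}
$$

*Step 3: randomness of the draws.* Condition on a channel sequence that satisfies (22). The variables $\mathbf u_s^T\mathbf n_s$ are then martingale differences in forward time, bounded by 4. Their conditional variances are at most $2\alpha_s^2$, because the bracket in (9) is at most 2. By (23) and the same bound on $e^x$,

$$
\mathbb E\exp\Big(\pm\frac1{64}\sum_s\mathbf u_s^T\mathbf n_s\Big)\le\exp\Big(\frac{16\kappa}{64^2}\Big)=e^{\kappa/256}.
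$$

Hence $|\sum_s\mathbf u_s^T\mathbf n_s|>\kappa/2$ has conditional probability at most $2e^{-\kappa/256}=2e^{-L}$. Together with (23), this proves (20). ∎

### 4.3. Proof of Theorem 1

Feasibility of (7) was shown in Proposition 1. Call an epoch *good* if it has no alarm and $\|\mathbf W(t)\|_\infty\le\kappa$ throughout.

The atoms $\boldsymbol\xi$ of $\pi_{t+1}$ are $\mathcal G_t$-measurable. Lemma 2 therefore applies to each of them, as well as to $\mathbf e_1,\dots,\mathbf e_d$. If the epoch is not good, its first violation provides a time $t$ and one of these vectors $\mathbf v$ such that $E_t$ holds and $|\mathbf v^T\mathbf W(t)|>\kappa$. There are at most $T(K+d)\le T^3$ choices, so

$$
\Pr(\text{epoch } k \text{ is not good})\le4T_k^{-7}. \tag{24}
$$

*Part (i).* Since $T_0\ge\max(8,1/\delta)$, the bounds in (24) add up to at most $\delta$. By (5), (7) and (8),

$$
c_i(s)/B_i\le z_i(s)\le1/s+Rw_i(s).
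$$

In a good epoch $k$, the sum of $w_i$ over any interval is at most $2\kappa_k$. The parameters $\kappa_k$ double from one epoch to the next. If all epochs are good and $t$ lies in epoch $k$, then (3) gives

$$
Q_i(t)/B_i\le1+\ln t+4R\kappa_k .
$$

As $T_k\le\max(T_0,t^2)$, this implies (11). By (24) and the Borel–Cantelli lemma, almost surely only finitely many epochs are not good. They add a finite amount to the last bound, which proves $Q_i(t)=O(\log t)$.

*Part (ii).* Fix a slot $t$ in an epoch ending at $T$, and a component $y$ of $\mathbf y$. The vector $\mathbf v:=\langle y\boldsymbol\xi\rangle_t$ is $\mathcal G_{t-1}$-measurable and has norm at most 1. By (9) and (18),

$$
\mathbb E[y(t)]=\mathbb E[\bar y_t]-\frac1\kappa\,\mathbb E\big[\mathbb I(E_t)\,\mathbf v^T\mathbf W(t-1)\big].
$$

The variable in the last expectation is bounded by $\kappa$, by the definition of an alarm. Apply Lemma 2 at time $t-1$. By (20) and (24), that variable coincides with the zero mean variable $N$ except with probability at most $5T^{-7}$. Therefore

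$$
\big\|\mathbb E[\mathbf y(t)]-\mathbb E[\bar{\mathbf y}_t]\big\|_\infty\le\Big(1+\frac{6T}\kappa\Big)5T^{-7}\le5T^{-6}\le\frac\delta{t^2}.
$$

The claim on budgets follows from (5) and $\bar{\mathbf b}_t\le\mathbf 0$. By (A1) and Proposition 1,

$$
f_0(\mathbb E[\mathbf x(t)])\ge f_0(\mathbb E[\bar{\mathbf x}_t])-\frac\delta{t^2}\ge\mathbb E[f_0(\bar{\mathbf x}_t)]-\frac\delta{t^2}\ge P_t(\mathbf B)-\frac\delta{t^2}.\qquad ∎
$$

**Remark 1** The steering algorithm and SLA differ in computational cost and in their guarantees. With the second choice in (6), problem (7) has $O(td(m+d))$ variables. If $|c_i|\le B_i$ for all actions, maximizing a linear function over $\mathcal A(\mathbf h)$ separates into a maximization over $\mathcal X$ and the instantaneous power allocation problem of SLA. This is the kind of access to $\operatorname{conv}\mathcal A(\mathbf h)$ that oracle methods for convex programming require [17]. Many such problems are solved per slot, whereas SLA solves one, and our analysis takes (7) to be solved exactly. In return, Theorem 1 applies from the first slot and compares with the best use of given buffers, while the theorem in [1] concerns limits and compares with (1). On the other hand, near optimality in [1] holds almost surely, whereas our guarantees on utility and budgets concern expected values.

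## 5. LOWER BOUNDS

We now show that buffers must be enlarged by a factor that grows polynomially with the number of queues. The examples are instances of (1) with physical layers built for the purpose. They are not claimed to arise from a particular interference model.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. For all sufficiently large even $d$, there are instances satisfying (A1)–(A4) with $d$ queues, $B_i=2$, constant utility and i.i.d. channels, and a slot $n\le d$ for each instance, as follows.*

(i) **Unknown future.** *A clairvoyant controller keeps all backlogs at most 2. Every causal policy, even one that knows the distribution, has $\max_iQ_i(n)\ge c_0\sqrt{d/\ln d}$ with probability at least $1/2$.*

(ii) **Unknown distribution.** *There is one physical layer and a finite family of channel distributions. For each of them, a causal policy that knows the distribution keeps all backlogs at most 2. Every single causal policy has, under some member of the family, $\max_iQ_i(n)\ge c_0(d/\ln d)^{1/4}$ with probability at least $1/2$.*

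*Proof.* Let $D:=d/2$. We first claim that if

$$
n\ln(2M)<D/12, \tag{25}
$$

then there are $M$ words in $\{-1,1\}^D$ such that every signed sum of $n$ words with distinct indexes has an entry of magnitude at least $\sqrt{n/2}$.

Draw the words independently and uniformly. The entries of a given signed sum are independent sums of $n$ random signs. Each has second moment $n$ and fourth moment at most $3n^2$. By the Paley–Zygmund inequality, each reaches magnitude $\sqrt{n/2}$ with probability at least $1/12$. A given sum thus fails with probability at most $e^{-D/12}$. There are at most $(2M)^n$ sums, and the claim follows.

In both examples $\mathcal X=\{\mathbf 0\}$, and the channel state determines a set of available words. An action selects an available word $\mathbf v$ and a sign, and produces the excess $\mathbf c=\pm(\mathbf v,-\mathbf v)$. Two observations follow from (3). A controller that uses the same word with opposite signs in slots $2s-1$ and $2s$, for every $s$, has backlogs at most 2. A controller that uses $n$ distinct indexes in the first $n$ slots has $\max_iQ_i(n)\ge\sqrt{n/2}$.

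*Part (i).* Let the state be uniform on $\{1,\dots,2n^2\}$. Index the words by unordered pairs of states, with equal states allowed, so that $M\le4n^4$. A word is available if its pair contains the current state. The clairvoyant controller uses the word indexed by $\{h(2s-1),h(2s)\}$ in both of these slots.

A causal policy can repeat an index in slot $t$ only if $h(t)$ is one of the at most $2(t-1)$ states appearing in its earlier indexes. The probability of a repetition by slot $n$ is therefore at most $\sum_{t\le n}2(t-1)/(2n^2)\le1/2$. Condition (25) allows $n$ of order $d/\ln d$.

*Part (ii).* Choose a prime $q$ with $2n^2\le q\le4n^2$, and index the words by $\boldsymbol\omega\in\mathbb F_q^{n+1}$. The state is a solvable linear equation $(\boldsymbol\ell,\beta)$, and the available words are those with $\boldsymbol\ell^T\boldsymbol\omega=\beta$. Each $\boldsymbol\omega^*$ defines a distribution in which $\boldsymbol\ell$ is uniform and $\beta=\boldsymbol\ell^T\boldsymbol\omega^*$. A policy that knows $\boldsymbol\omega^*$ uses that word with alternating signs.

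Now let $\boldsymbol\omega^*$ be uniform, and let $\boldsymbol\omega_s$ be the index chosen by a given causal policy in slot $s\le n$. Given the first $s$ states, $\boldsymbol\omega^*$ is uniform on an affine space with at least $q$ points. Hence $\Pr(\boldsymbol\omega_s=\boldsymbol\omega^*)\le1/q$. If $\boldsymbol\omega_s\ne\boldsymbol\omega^*$, the word $\boldsymbol\omega_s$ is available in any given later slot with probability $1/q$. The probability of a repetition by slot $n$ is thus at most

$$
\frac{n+n(n-1)/2}{q}\le\frac12 .
$$

This holds on average over $\boldsymbol\omega^*$, and so for some $\boldsymbol\omega^*$. With $M=q^{n+1}$, condition (25) allows $n$ of order $\sqrt{d/\ln d}$. ∎

For these instances, Theorem 1 with $\delta=1/4$ and $r=\sqrt d$ gives backlogs $O(\sqrt d\,\ln d)$ up to slot $d$. By part (i), the dependence of (11) on the number of queues is optimal within a factor $O(\ln^{3/2}d)$.

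## 6. CONCLUSIONS

With exchangeable fading and a feasible clairvoyant benchmark, a network does not need a training period of reduced expected utility. One causal algorithm matches the benchmark in every slot, up to a summable error, without regularity conditions on the fading distribution or the dual function. The cost appears in the buffers. They grow by a factor $\sqrt d$ times a logarithm, which is optimal up to logarithms over the class (1).

Several questions remain. Against causal policies that know the distribution, the best factor lies between $d^{1/4}$ and $d^{1/2}$ up to logarithms, and we have not determined it. We also do not know the exact power of the logarithm, or whether programs of polynomial size can attain $\sqrt d$. Finally, the algorithm is centralized and stores all past channels. A recursion with the simplicity of SLA and the guarantees of Theorem 1 would be of practical interest.
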